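# Learning to Detect Anomalies in High Dimension: When Does Detection Reduce to Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector can be trained by classifying normal data against synthetic anomalies. In high dimension the normal region is typically an exponentially small part of the domain, and guarantees for uniform synthetic anomalies are uninformative until exponentially many have been drawn. We give a reduction from detection to classification whose cost does not depend on the volume of the normal region. It trains on perturbed normal data, starts random walks at the test point, and raises an alarm if a second classifier separates their endpoints from the data. If a local walk mixes on the normal region, or on each of polynomially many pieces of it, then polynomially many synthetic anomalies recover the region with small *relative* error. A variant recovers all level sets of a density. For regions bounded by a polynomial surface of fixed degree, the whole method runs in polynomial time. We also prove two limits. Without classification at test time, no black-box method improves on uniform sampling in the worst case. Without mixing, detection is cryptographically hard for a class of two-neuron networks whose classification problem is easy.

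## 1 Introduction

Anomaly detection (AD) asks for a rule that accepts normal data and rejects everything else, learned from normal data alone. Network intrusion detection is a typical application, since a zero-day attack has no labeled examples. A common approach draws synthetic anomalies from a reference measure $\mu$, usually uniform, and trains a classifier against them. Steinwart et al. (2005) showed that this estimates a level set $A=\{h>\rho\}$ of the normal density $h$. Zhou et al. (2024) proved convergence rates for ReLU networks trained in this way. They also pointed to the problem of how to sample synthetic anomalies when the data are high-dimensional.

The difficulty is one of scale. If normal traffic occupies half the range of each of 119 features, then $\mu(A)=2^{-119}$. An error bound of order $n^{-c}$ is then met by the empty set, and also by regions billions of times too large. A useful guarantee must bound the error by a small multiple of $\mu(A)$.

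There are two natural remedies, and each leaves a gap. Anomalies generated near the data locate the boundary of $A$, but leave the classifier free to accept large spurious regions elsewhere. Anomalies drawn from everything the classifier accepts would expose those regions. However, sampling from such a set is NP-hard in general, and existing reductions assume an oracle for it (De et al., 2015; Kalavasis et al., 2026).

We show that the spurious regions need not be found in advance. A test point that lies in one gives us a place to start exploring it. A random walk from that point, confined by the trained classifier, produces further anomalies, and a second classifier can separate them from the normal data. From a normal test point, the same walk produces normal points, which cannot be separated. Reversibility of the walk turns this observation into a volume bound.

The method uses as many synthetic anomalies in training as normal samples. It calls a classifier once in training and once per test point. The normal region may be nonconvex, disconnected and of arbitrarily small volume. Our lower bounds show that neither the second classifier nor the mixing assumption can be dropped in general.

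Section 2 states the problem and Section 3 describes the method. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses their scope, Section 7 reviews earlier work, and Section 8 concludes. Proofs are in the Supplementary Material.

## 2 Problem Formulation

### 2.1 Level Set Estimation with Relative Error

Let $\mu$ be a known probability measure on $\mathcal X$. Normal data $X_1,X_2,\dots$ are i.i.d. from $Q$, where $dQ=h\,d\mu$. The normal region is $A=\{h>\rho\}$, so $\mu(A)\le 1/\rho$. A detector accepts a set $\widehat A$, and we seek
$$\mu(\widehat A\,\Delta\,A)\le\epsilon\,\mu(A).\tag{1}$$

This guarantee covers attacks that do not follow $\mu$. Consider any attack distribution on $A^c$ with $\mu$-density at most $\Lambda\rho$, possibly chosen after inspecting the detector. Under (1), it is missed with probability at most $\Lambda\epsilon$. Attacks may thus be as concentrated as the normal data.

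All random bits of a detector are drawn in advance, so that $\widehat A$ is a set. Expectations are over these bits and the data. We assume the usual measurability conditions and write $C$ for sufficiently large absolute constants.

### 2.2 Perturbations and Random Walks

A *perturbation* is a Markov kernel $K$ that we can sample and for which $\mu(dx)K(x,dx')$ is symmetric. For a product measure, redrawing one random feature is an example. For uniform $\mu$ on $[0,1]^d$, another is the *lazy ball walk* of radius $r$. With probability $1/2$ it stays at $x$. Otherwise it draws a uniform point within distance $r$ of $x$ and moves there if that point is in the cube.

For a set $G$, let $P_G$ be the walk on $G$ that proposes $x'\sim K(x,\cdot)$ and moves if and only if $x'\in G$. It is reversible for the restriction of $\mu$ to $G$. Write $\pi=\mu(\cdot\mid A)$.

**Assumption 1.** There are $T\ge1$, $M\ge2$ and $\delta\ge0$ such that, for all $x\in A$ outside a set of $\pi$-measure at most $\delta$,
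$$P_A^T(x,E)\le\tfrac12\qquad\text{whenever }\pi(E)\le 1/M.$$

The walk therefore needs to spread over only a $1/M$ fraction of $A$. Supplement 1 shows that $T$ and $M$ are polynomial when $A$ is a union of polynomially many well-connected pieces of non-negligible relative volume.

For a bounded function $f$, let $P_f$ be the walk that accepts the proposal with probability $e^{f(x')}/(e^{f(x)}+e^{f(x')})$ (Barker, 1965). It is reversible for $e^f\mu$. For positive densities we use the following condition.

**Assumption 2.** There are $T\ge1$ and $\delta\ge0$ such that $\int\|P_{\log h}^T(x,\cdot)-Q\|_{\rm TV}\,Q(dx)\le\delta$.

Both assumptions concern only the true distribution. We assume nothing about how the learned walk behaves away from the data.

## 3 Proposed Method: Synthetic Anomalies at Training and Test Time

### 3.1 Hypothesis Classes

To estimate one region, we use a class $\mathcal G$ of sets of VC dimension at most $V$, where $V\ge1$. An example is the class of positive sets of a ReLU architecture.

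To estimate all level sets, we use a class $\mathcal F$ of bounded functions. We require that $\mathcal F$ have a sup-norm $1/n$-net of size at most $e^V$. For every $\widehat f\in\mathcal F$, we also require that the sets
$$\{\widehat f-f\le t\},\qquad f\in\mathcal F,\ t\in\mathbb R,$$
lie in a class $\mathcal D$ of VC dimension at most $V$, which may depend on $\widehat f$. For ReLU networks on $[0,1]^d$ with bounded weights, $V$ is polynomial in the network size and $\log n$ (Bartlett et al., 2019; Schmidt-Hieber, 2020).

### 3.2 Training by Empirical Risk Minimization

For each $i\le n$, draw one synthetic anomaly $X_i'\sim K(X_i,\cdot)$. The *region method*, with a weight $B\ge1$, computes
$$\widehat G\in\arg\min_{G\in\mathcal G}\ \sum_{i=1}^n\Big(2B\,\mathbf 1\{X_i\notin G\}+\mathbf 1\{X_i'\in G\}\Big).\tag{2}$$
For $\pm1$-valued classifiers this is weighted hinge-loss minimization, as in Zhou et al. (2024), with different synthetic anomalies.

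The *density method* classifies which member of each pair is real. It computes $\widehat f\in\mathcal F$ minimizing, up to an additive error of $1$,
$$\sum_{i=1}^n\log\big(1+e^{f(X_i')-f(X_i)}\big).\tag{3}$$
This is the conditional noise-contrastive loss of Ceylan and Gutmann (2018).

### 3.3 Testing by a Second Classification

Fix $0<\epsilon<1/2$ and put $m=\lceil C(V+\log(1/\epsilon))\rceil$. The region method treats a test point $x$ as follows.

1. If $x\notin\widehat G$, reject it.
2. Run $m$ independent copies of $P_{\widehat G}$ from $x$ for $T$ steps.
3. Reject $x$ if some set in $\mathcal G$ contains $X_1,\dots,X_n$ and none of the $m$ endpoints. Otherwise accept it.

Step 3 is one call to empirical risk minimization (ERM), asking whether the minimum is zero.

The density method omits Step 1 and runs $P_{\widehat f}$ in Step 2. In Step 3 it uses the class $\mathcal D$ and $m$ held-out normal points. With $\widehat A$ the accepted set, its score is
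$$\widehat h=e^{\widehat f}\,\mathbf 1_{\widehat A}.$$

## 4 Theoretical Guarantees

The first result concerns a normal region with a sharp boundary. The density need not be smooth or representable by a network.

**Theorem 1.** *Suppose that $A\in\mathcal G$, that $h=0$ outside $A$, and that $h\le B\rho$. Let Assumption 1 hold, and let $n\ge3$ satisfy*
$$\frac n{\log n}\ \ge\ C\Big(\frac{B^2VmT}{\epsilon}+BMm\Big).$$
*Then the region method satisfies*
$$\mathbb E\,\mu(\widehat A\,\Delta\,A)\le(\epsilon+\delta)\,\mu(A).$$

Neither $\rho$ nor $\mu(A)$ appears in the cost, and the method does not need to know them. Uniform synthetic anomalies are the special case $K(x,\cdot)=\mu$, for which $T$ is of order $1/\mu(A)$. A local perturbation replaces this inverse volume by a mixing time.

The next result treats densities that a network approximates uniformly on the logarithmic scale.

**Theorem 2.** *Suppose that $\|f^*+b-\log h\|_\infty\le a\le1$ for some $f^*\in\mathcal F$ and $b\in\mathbb R$. Let Assumption 2 hold, and put $e_n=\inf_{\lambda>0}\|\lambda\widehat h-h\|_{L^1(\mu)}$. Then*
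$$\mathbb E\min\{1,e_n\}\ \le\ \epsilon+Cm\Big(\delta+T\sqrt{a+V/n}\Big).$$

The normalizing constant $\lambda$ is never computed. For any threshold $t>0$, the set $G=\{\widehat h>t\}$ maximizes $\int_E\widehat h\,d\mu$ among sets with $\mu(E)\le\mu(G)$. Hence
$$Q(G)\ \ge\ \sup\{Q(E):\mu(E)\le\mu(G)\}-e_n .$$
Every threshold therefore has a false alarm rate within $e_n$ of the best possible at its miss probability, however small that probability is.

If $\mathcal F$ is linear in finitely many fixed features, then (3) is logistic regression. Taking $\mathcal D$ to be the halfspaces in feature space makes Step 3 a linear program. The minimization in (2) is generally hard, but it can be avoided for algebraic boundaries.

**Theorem 3.** *Fix a degree $\ell$. Let $\mu$ be uniform on $[0,1]^d$, and let $Q$ be uniform on $A=\{x\in[0,1]^d:g^*(x)\ge0\}$, where $g^*$ is an unknown polynomial of degree at most $\ell$. Suppose Assumption 1 holds for the lazy ball walk of radius $r\le1$. Then a detector with*
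$$\mathbb E\,\mu(\widehat A\,\Delta\,A)\le(\epsilon+\delta)\,\mu(A)$$
*can be trained and evaluated with $\mathrm{poly}(d,T,M,1/r,1/\epsilon)$ samples, arithmetic operations, and linear or convex quadratic programs of that size.*

## 5 Limits of Synthetic Anomalies

### 5.1 Classification at Test Time Is Necessary

A *black-box method* may draw a normal sample, apply $K$ to a point, evaluate a returned classifier at a point, or submit a weighted, labeled point to exact ERM. Each counts as one operation, and all other computation is free. This model allows arbitrary adaptive generation of synthetic anomalies.

**Theorem 4.** *For all integers $q\ge1$ and $k\ge4q$, there is a random instance with $\mu$ uniform on a finite set, $Q=\pi$, $\mu(A)=1/k$, $A\in\mathcal G$ and $|\mathcal G|\le2$, which satisfies Assumption 1 with $T=1$, $M=2$ and $\delta=0$, and has the following property. Let a black-box method use at most $q$ operations in training and $q$ per test point, without calling ERM at test time. If $\mathbb E\,Q(\widehat A)\ge1/2$, then*
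$$\mathbb E\,\mu(\widehat A)\ge\frac1{40q}.$$

Such methods need order $1/\mu(A)$ operations to achieve (1), as uniform sampling does. On the same instances, Theorem 1 needs $O(\epsilon^{-1}\log^2(1/\epsilon))$ operations for every $k$.

### 5.2 Without Mixing, Detection Is Harder than Classification

We use the $\Phi$-hiding assumption of Cachin et al. (1999) in the following form, where $\varphi$ is Euler's function.

**Assumption 3.** For each $\kappa$ there is a distribution of pairs $(N,p^*)$, where $N$ has $\mathrm{poly}(\kappa)$ bits and $p^*$ is a $\kappa$-bit prime dividing $\varphi(N)$, with the following property. Polynomial-time algorithms have advantage $\kappa^{-\omega(1)}$ in distinguishing $(N,p^*)$ from $(N,p)$, where $p$ is an independent uniform $\kappa$-bit prime.

**Theorem 5.** *Let Assumption 3 hold and fix $\gamma\in(0,1)$. For infinitely many $d$ there are a class $\mathcal G_d$ of subsets of $\{0,1\}^d$ and a random $A\in\mathcal G_d$ with the following properties. Here $\mu$ is uniform on $\{0,1\}^d$ and $Q$ is uniform on $A$.*

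1. *Every member of $\mathcal G_d$ is the positive set of a ReLU network with two hidden units, and $\mathcal G_d$ has VC dimension at most $2$.*
2. *Exact ERM over $\mathcal G_d$, with arbitrary labels and weights, takes polynomial time.*
3. *Every detector that is trained and evaluated in polynomial time, whatever its form, satisfies*
$$\Pr\Big(\mu(\widehat A)\le2^{d^{1-\gamma}}\mu(A)\Big)\ \le\ \mathbb E\,Q(\widehat A^{\,c})+d^{-\omega(1)}.$$

With an average false alarm rate of 5%, the accepted region is thus too large by a factor of $2^{d^{1-\gamma}}$ with probability at least $0.95-o(1)$. In this construction, one normal sample and one suitable real attack determine $A$ exactly. No efficient generator of synthetic anomalies can substitute for that attack.

## 6 Discussions

For general networks, Theorems 1 and 2 are reductions: they assume that the classification problems can be solved. Solving one per test point is a real expense, and we have not evaluated the method experimentally. Theorem 4 shows that the expense is unavoidable for black-box methods, although its kernel is artificial and particular classes may allow something cheaper.

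Theorem 1 permits many modes but no normal mass outside $A$. Theorem 2 permits soft boundaries but requires global mixing. We do not know a common extension, or one that tolerates a constant fraction of attacks in the training data.

The instances of Theorem 5 satisfy Assumption 1 trivially with $T=1$ and $M=|A|+1\le2^d+1$. Under Assumption 3, the polynomial dependence of the running time on $M$ therefore cannot be made polylogarithmic.

## 7 Related Works

### 7.1 Synthetic Anomalies

Guarantees for uniform synthetic anomalies bound the absolute error (Steinwart et al., 2005; Zhou et al., 2024; Lau et al., 2025). Ruff et al. (2021) discuss the weakness of uniform sampling in high dimension. Generating anomalies near the data goes back at least to Fan et al. (2004).

### 7.2 Learning Regions of Small Volume

De et al. (2015) obtain relative guarantees from an online learner together with sampling, counting and statistical query algorithms. Kalavasis et al. (2026) replace the online learner by ERM, at the price of sampling and counting oracles for intersections of hypotheses. Theorem 1 needs no such oracle and assumes mixing of the true region instead. The cryptographic lower bounds in those papers concern generating new normal points, which a detector need not do. Theorem 5 concerns recognizing them.

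Polynomial-time algorithms are known for simplices (Anderson et al., 2013). For arbitrary distributions, Gao et al. (2025) compete with the best ball up to a volume factor $\exp(\widetilde O(\sqrt d))$. Kontonis et al. (2019) treat broad classes of sets at a cost that grows at least polynomially in $1/\mu(A)$. Lasserre and Putinar (2015) recover algebraic boundaries from exact moments. The update used for Theorem 3 is in the spirit of the noise-tolerant perceptron of Blum et al. (1998).

### 7.3 Markov Chains and Two-Sample Tests

Koehler et al. (2023) relate the statistical efficiency of local training to isoperimetry. Koehler et al. (2025) show that a locally trained chain started at the data is a good sampler. Such a sampler avoids the spurious regions, whereas a detector must also be correct inside them.

Our test combines reversibility, as used in the significance tests of Besag and Clifford (1989), with classifier two-sample testing (Lopez-Paz and Oquab, 2017). Goldwasser et al. (2020) use ERM at test time on a batch of test points. Here the batch is generated from a single point.

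The construction for Theorem 5 uses the root signatures and product-of-primes simulation of Gennaro et al. (1999), and the lossiness of RSA under $\Phi$-hiding (Kiltz et al., 2010).

## 8 Conclusion

When local perturbations mix on the normal data, anomaly detection reduces efficiently to classification, however small the normal region is. A general reduction must use the classifier after seeing the test point. Without mixing, detection can be intractable even when classification is easy.

# Supplementary Material

## 1 Remarks on the Mixing Assumptions

**Proposition 1.** *Suppose that $K$ stays put with probability at least $1/2$, and that its off-diagonal part has $\mu$-density at most $L$, where $L\ge1$. Let $A=A_1\cup\dots\cup A_k$, where $\pi(A_j)\ge w$ and each $P_{A_j}$ has spectral gap at least $\lambda$. Suppose also that $K(x,A\setminus\{x\})\ge\lambda$ for $x\in A$. Then Assumption 1 holds with*
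$$T=2\lceil(k/\lambda)\log(4L/\lambda)\rceil,\qquad M=32k/w,\qquad\delta=0.$$

*Proof.* Let $\mathcal E$ be the Dirichlet form of $P_A$ in $L^2(\pi)$, and let $u$ be a probability density with respect to $\pi$. Restricting the form to pairs in $A_j$ can only decrease it. The spectral gap therefore gives $\int_{A_j}u^2d\pi\le\mathcal E(u)/\lambda+1/w$. Summing over $j$,
$$\|u\|^2\le(k/\lambda)\,\mathcal E(u)+k/w .$$
By laziness, $0\preceq P_A\preceq I$, so $\|P_Au\|^2\le\|u\|^2-\mathcal E(u)$. Hence
$$\|P_Au\|^2-k/w\le(1-\lambda/k)\big(\|u\|^2-k/w\big).$$

The walk leaves $x$ within $T/2$ steps with probability at least $3/4$. Given the time of this first move, its new position has $\pi$-density at most $L/\lambda$. After $T/2$ or more further steps, the squared norm of its density is at most $k/w+1\le2k/w$. By Cauchy–Schwarz, $P_A^T(x,E)\le\frac14+\sqrt{2k\pi(E)/w}$. ∎

For example, let each $A_j\subset[0,1]^d$ be convex and a union of balls of radius $r_0$. The lazy ball walk with $r=r_0/\sqrt d$ then moves within $A_j$ with constant probability. The standard conductance bound (Vempala, 2005, Section 5) and Cheeger's inequality give $\lambda\ge r_0^2/(Cd^3)$, while $\log L=O(d\log(2d/r_0))$. The conductance bound uses convexity only through an isoperimetric inequality, so nonconvex pieces with comparable isoperimetry also qualify.

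Similarly, suppose $P_{\log h}$ has spectral gap and move probability at least $\lambda$, with $K$ as in Proposition 1. The same first-move argument gives Assumption 2 with $T=O\big(\lambda^{-1}\log(2L/(\lambda\delta\inf h))\big)$.

## 2 Auxiliary Lemmas

In the first two lemmas, $\mathcal D$ has VC dimension at most $V$ and $\nu$ is any probability measure.

**Lemma 1** (Blumer et al., 1989). *Let $0<\alpha,\beta\le1/2$. With probability at least $1-\beta$, an i.i.d. sample from $\nu$ of size at least $C\alpha^{-1}(V\log(2/\alpha)+\log(1/\beta))$ meets every $D\in\mathcal D$ with $\nu(D)\ge\alpha$.*

**Lemma 2** (relative VC inequalities, in integrated form; Boucheron et al., 2005, Theorem 5.1). *For the empirical measure $\nu_n$ with $n\ge3$,*
$$\mathbb E\sup_{D\in\mathcal D}\big(|\nu_n(D)-\nu(D)|-\nu(D)/10\big)_+\le CV\frac{\log n}{n}.$$

**Lemma 3** (Brudnyi and Ganzburg, 1973). *Let $U$ be uniform on a convex body $E\subset\mathbb R^d$, and let $g\neq0$ be a polynomial of degree at most $\ell$. Then*
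$$\Pr(|g(U)|\le t)\le4d\,\big(t/\sup\nolimits_E|g|\big)^{1/\ell}.$$

## 3 Proof of Theorem 1

Since $\rho<h\le B\rho$ on $A$ and $Q(A)=1$, we have $\pi\le BQ$. Define the local error of a set $G$ by
$$\operatorname{err}(G)=\pi(A\setminus G)+\pi K(G\setminus A).$$
This quantity ignores everything more than one perturbation away from $A$.

### 3.1 Bounding the Local Error

**Lemma 4.** *The minimizer in (2) satisfies $\mathbb E\operatorname{err}(\widehat G)\le CB^2V\log n/n$.*

*Proof.* Put
$$a=Q(A\setminus\widehat G),\qquad b=QK(A\setminus\widehat G),\qquad c=QK(\widehat G\setminus A),$$
and let $a_n,b_n,c_n$ be their empirical versions. Since $\mu K=\mu$, every $E\subset A$ satisfies $QK(E)\le B\rho\,\mu(E)\le BQ(E)$. Thus $b\le Ba$.

Comparing $\widehat G$ with $A$ in (2) gives $2Ba_n+c_n\le b_n$. Let $\Xi$ be the largest of the suprema in Lemma 2 for the three classes involved, each of VC dimension at most $V$. Then
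$$1.8Ba+0.9c\le1.1Ba+(2B+2)\Xi,$$
so $Ba+c\le6B\Xi$. Finally, $\operatorname{err}(\widehat G)\le B(a+c)\le6B^2\Xi$, and Lemma 2 applies. ∎

### 3.2 From Local Error to Relative Error

**Lemma 5.** *Let $\widehat G$ be any set chosen independently of the random bits of the test walks, and let $n/\log n\ge CBMm$. Then*
$$\frac{\mathbb E\,\mu(\widehat A\,\Delta\,A)}{\mu(A)}\le2m(T+1)\,\mathbb E\operatorname{err}(\widehat G)+\delta+\frac\epsilon2.$$

*Proof.* Condition on the training stage and write $\eta=(T+1)\operatorname{err}(\widehat G)$.

*Coupling.* Start $P_A$ and $P_{\widehat G}$ at the same point $x\sim\pi$, using the same proposals while they agree. Say that the coupling fails if $x\notin\widehat G$ or if one of the $T$ proposals of $P_A$ falls in $A\,\Delta\,\widehat G$. By stationarity, each proposal has law $\pi K$. Also $\pi K(E)\le\mu(E)/\mu(A)=\pi(E)$ for $E\subset A$. The coupling therefore fails with probability at most $\eta$.

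*Accepted anomalies.* The set $A$ belongs to $\mathcal G$ and contains all the normal samples. A point can thus be accepted only if one of its $m$ endpoints lies in $A$. Averaging over the walks and using reversibility,
$$\begin{aligned}
\mathbb E\,\mu(\widehat A\setminus A)&\le m\int_{\widehat G\setminus A}P_{\widehat G}^T(x,A\cap\widehat G)\,\mu(dx)\\
&=m\int_{A\cap\widehat G}P_{\widehat G}^T(y,\widehat G\setminus A)\,\mu(dy)\ \le\ m\eta\,\mu(A).
\end{aligned}$$
The last step holds because a walk started in $A\cap\widehat G$ can leave $A$ only if the coupling fails.

*Rejected normal points.* Apply Lemma 1 to the complements of the sets in $\mathcal G$, with $\alpha=1/(BM)$. Outside a training event of probability $\epsilon/4$, every $G\in\mathcal G$ containing the normal samples satisfies $\pi(G^c)\le BQ(G^c)\le1/M$.

If $x$ is not exceptional in Assumption 1, every such $G$ has $P_A^T(x,G)\ge1/2$. By Lemma 1 again, $m$ independent endpoints of $P_A$ meet all these sets with probability at least $1-\epsilon/4$. In that case $x$ is accepted unless one of the $m$ couplings fails. Averaging also over training gives
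$$\mathbb E\,\pi(A\setminus\widehat A)\le m\,\mathbb E\eta+\delta+\epsilon/2.$$
Adding the two bounds proves the lemma. ∎

### 3.3 Combining the Bounds

By Lemma 4 and the condition on $n$, the first term in Lemma 5 is at most $\epsilon/2$. This proves Theorem 1. ∎

## 4 Proof of Theorem 2

Additive constants affect neither (3) nor the family $\{\widehat f-f\le t\}$, so we take $b=0$.

### 4.1 Bounding the Local Error

Let $\sigma(z)=1/(1+e^{-z})$, and define
$$p_f(x,x')=\sigma(f(x)-f(x')),\qquad\Gamma(dx,dx')=(h(x)+h(x'))\,\mu(dx)K(x,dx').$$
The measure $\Gamma$ is symmetric with mass $2$, and $p_f(x,x')+p_f(x',x)=1$. Each $p_f$ is therefore a probability density with respect to $\Gamma$. The training pairs have density $p=p_{\log h}$, and (3) is the negative log-likelihood. Note also that $|\log p_f-\log p_{f'}|\le2\|f-f'\|_\infty$.

Put $H^2(f)=1-\int\sqrt{p\,p_f}\,d\Gamma$, and let $\mathcal F_0$ be the $1/n$-net. Define
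$$Z=\max_{f\in\mathcal F_0}\Big\{\frac12\sum_i\log\frac{p_f}{p}(X_i,X_i')+nH^2(f)\Big\}.$$
The exponential of each term has mean $(1-H^2(f))^ne^{nH^2(f)}\le1$. Hence $\mathbb Ee^Z\le e^V$ and $\mathbb EZ\le V$.

Let $f$ be a net point within $1/n$ of $\widehat f$. Comparing $\widehat f$ with $f^*$ gives $\sum_i\log(p_f/p)\ge-2an-3$. Moreover $H^2(\widehat f)\le H^2(f)+1/n$. Thus $\mathbb EH^2(\widehat f)\le a+(V+3)/n$. Since $\eta:=\|p_{\widehat f}-p\|_{L^1(\Gamma)}\le\sqrt8\,H(\widehat f)$,
$$\mathbb E\eta\le C\sqrt{a+V/n}.\tag{4}$$

From now on, condition on $\widehat f$. Started from $Q$, the walks $P_{\widehat f}$ and $P_{\log h}$ can be coupled to agree for $T$ steps except with probability $T\eta$.

### 4.2 Accuracy on the Normal Data

Put $r=\widehat f-\log h$. Since $|(\log\sigma')'|\le1$,
$$|\sigma(z+u)-\sigma(z)|\ge\sigma'(z)(1-e^{-|u|})\ge\tfrac12\sigma'(z)\min\{1,|u|\}.$$
For the stationary walk $(Y_t)$ with kernel $P_{\log h}$, accepted moves have measure $p(1-p)\Gamma$. As $\sigma'=\sigma(1-\sigma)$, it follows that
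$$\mathbb E\min\{1,|r(Y_1)-r(Y_0)|\}\le2\eta.$$

Sum over $T$ steps, and use Assumption 2 to replace $Y_T$ by an independent draw from $Q$. Fixing a suitable value of that draw gives a constant $c$ with
$$\int\min\{1,|r-c|\}\,dQ\le\xi:=2T\eta+\delta.$$

Let $g=e^{\widehat f-c}$ and $S=\{\widehat f-f^*\le c+2\}\in\mathcal D$. Since $a\le1$,
$$\{r-c\le1\}\subset S\subset\{r-c\le3\}.$$
Also $|e^u-1|\le e^3\min\{1,|u|\}$ for $u\le3$. Consequently,
$$Q(S^c)\le\xi,\qquad g\le e^3h\ \text{ on }S,\qquad\int_S|g-h|\,d\mu\le e^3\xi.\tag{5}$$

### 4.3 Removing the Spurious Regions

By (5),
$$\|g\mathbf 1_{\widehat A}-h\|_{L^1(\mu)}\le(e^3+1)\xi+Q(\widehat A^{\,c})+\int_{\widehat A\setminus S}g\,d\mu.\tag{6}$$

For a test point drawn from $Q$, the $m$ endpoints can be coupled with $m$ independent draws from $Q$, with failure probability at most $m(T\eta+\delta)$. Suppose $D\in\mathcal D$ contains the held-out points and none of these draws. One of $D$ and $D^c$ has $Q$-measure at least $1/2$, and it is missed by a sample of size $m$. By Lemma 1 this has probability at most $\epsilon$. Therefore
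$$\mathbb E\,Q(\widehat A^{\,c})\le\epsilon+m(T\eta+\delta).$$

Except with probability $m\xi$, all held-out points lie in $S$. On that event, acceptance requires an endpoint in $S$. Averaging over the walks and using reversibility for $g\mu$,
$$\mathbb E\int_{\widehat A\setminus S}g\,d\mu\le m\int_{S^c}P_{\widehat f}^T(x,S)\,g\,d\mu=m\int_SP_{\widehat f}^T(y,S^c)\,g\,d\mu\le e^3m(\xi+T\eta).$$

On the complementary event, bound $\min\{1,e_n\}$ by $1$. Substituting these estimates into (6) and using (4) proves the theorem. ∎

## 5 Proof of Theorem 3

Let $\Phi(x)$ list the $V=\binom{d+\ell}{\ell}$ monomials of degree at most $\ell$, so that $|\Phi|\le\sqrt V$ on the cube. Write $g^*=\theta^*\cdot\Phi$, where we may assume $|\theta^*|=1$. Let $\mathcal G$ consist of the sets $\{\theta\cdot\Phi\ge0\}$.

Step 3 of the test is now a linear program. It asks for $\theta\cdot\Phi\ge0$ at the normal samples and $\theta\cdot\Phi\le-1$ at the endpoints. By Lemma 5 with $B=2$, it suffices to find $\widehat G$ with
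$$\mathbb E\operatorname{err}(\widehat G)\le\frac{\epsilon}{4m(T+1)}.\tag{7}$$

### 5.1 Perturbed Points Have a Margin

For $X\sim Q$ and $X'\sim K(X,\cdot)$, put $\alpha(t)=\Pr(-t<g^*(X')<0)$. We claim that
$$\alpha(t)\le C_\ell\,d^2r^{-1}t^{1/\ell}.\tag{8}$$

Some coefficient of $g^*$ has magnitude at least $V^{-1/2}$, and its monomial involves at most $\ell$ variables. Set the other variables to zero. Equivalence of norms on polynomials in $\ell$ variables then gives $\sup_{[0,1]^d}|g^*|\ge c_\ell V^{-1/2}$.

For $x$ in the cube, Chebyshev's growth bound along lines through $x$ gives
$$\sup_{[0,1]^d}|g^*|\le(2\sqrt d/r)^\ell\sup_{|y-x|\le r}|g^*(y)|.$$
If $g^*(X')<0$, then $X'$ was drawn from the ball around $X$. Lemma 3 and $V\le(d+1)^\ell$ now yield (8).

### 5.2 An Antisymmetric Update

Let
$$\Theta=\{\theta:|\theta|\le1,\ \theta\cdot\Phi(X_i)\ge0\text{ for }i\le n\},$$
which contains $\theta^*$. Projection onto $\Theta$ is a convex quadratic program, for the cone, followed by a rescaling.

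Fix $0<2\tau\le t\le1$ and start from $\theta_1=0$. At step $j\le J$, put $G_j=\{\theta_j\cdot\Phi\ge0\}$ and $u=\theta_j\cdot\Phi+\tau$. Draw a fresh pair $(X,X')$, and set
$$v_j=\mathbf 1\{X,X'\in G_j\}\big(u(X')\Phi(X)-u(X)\Phi(X')\big),\qquad\theta_{j+1}=\operatorname{Proj}_\Theta\Big(\theta_j+\frac{v_j}{4V\sqrt J}\Big).$$
Since $|v_j|\le4V$, expanding $|\theta_{j+1}-\theta^*|^2$ and summing gives
$$\frac1J\sum_j(\theta^*-\theta_j)\cdot v_j\le\frac{4V}{\sqrt J}.\tag{9}$$

With $w=g^*+\tau$, we have
$$(\theta^*-\theta_j)\cdot v_j=\mathbf 1\{X,X'\in G_j\}\big(u(X')w(X)-u(X)w(X')\big).$$
This expression is antisymmetric in $(X,X')$. Because $Q=\pi$, the law of the pair restricted to $\{X'\in A\}$ is symmetric. That event therefore contributes zero in expectation.

What remains is the event $L_j=\{X\in G_j,\ X'\in G_j\setminus A\}$. On it,
$$u(X')w(X)\ge0,\qquad\tau\le u(X)\le2\sqrt V,\qquad-w(X')=|g^*(X')|-\tau.$$
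Conditionally on the past, it follows that
$$\mathbb E\big[(\theta^*-\theta_j)\cdot v_j\big]\ge\frac{\tau t}2\big(\Pr(L_j)-\alpha(t)\big)-2\sqrt V\,\tau\,\alpha(\tau).\tag{10}$$

We also have $\operatorname{err}(G_j)\le\Pr(L_j)+2Q(G_j^c)$, and every $G_j$ contains $X_1,\dots,X_n$. Let $\widehat G=G_j$ for a uniformly random $j$. Then (9), (10) and Lemma 2 give
$$\mathbb E\operatorname{err}(\widehat G)\le\alpha(t)+\frac{4\sqrt V\,\alpha(\tau)}t+\frac{8V}{\tau t\sqrt J}+CV\frac{\log n}n.$$
Choose $t$, then $\tau$, then $J$ and $n$, so that (7) holds. By (8), each of $1/t$, $1/\tau$, $J$ and $n$ can be taken polynomial for fixed $\ell$. ∎

## 6 Proof of Theorem 4

Partition a set of $ks$ points uniformly at random into blocks $A_1,\dots,A_k$ of size $s$. We let $s\to\infty$ with $k$ and $q$ fixed, and all $o(1)$ terms are uniform over methods. Let $K$ jump to a uniform point of the current block. Put
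$$j=\lfloor k/(4q)\rfloor\ge k/(8q),\qquad A=A_1,\qquad W=A_1\cup\dots\cup A_j,\qquad\mathcal G=\{A,W\}.$$
ERM breaks ties in favor of $W$. Assumption 1 holds because $P_A(x,\cdot)=\pi$.

Reveal to the method whether each point it handles lies in $W$. Call a point *guessed* if its first appearance is as an input chosen by the method. Given the blocks of all earlier points, a guessed point lies in $W$ with probability $j/k+o(1)$. Let $F$ be the event that no point guessed during training lies in $W$. Then $\Pr(F)\ge3/4-o(1)$.

On $F$, every training point in $W$ lies in $A$, since $K$ preserves blocks. The two hypotheses agree on all submitted points, so ERM always returns $W$. For events contained in $F$, we may therefore replace ERM by an oracle that always returns $W$.

In this modified experiment, let the test point be uniform in $A_i$ for some $i\le j$. Up to $o(1)$ in total variation, the method sees the following.

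- Each normal sample, and the test point, is a new uniform point marked as lying in $W$.
- Each call to $K$ returns a new uniform point with the same mark as its input.
- Each guessed point receives an independent Bernoulli$(j/k)$ mark.

This description does not depend on $i$, and it determines $F$. Hence, for every $i\le j$,
$$\Pr(\text{accept a uniform point of }A_i)\ge\mathbb E\,Q(\widehat A)-\Pr(F^c)-o(1)\ge\tfrac14-o(1).$$
Summing over these blocks gives $\mathbb E\,\mu(\widehat A)\ge(j/k)(\tfrac14-o(1))\ge1/(40q)$ for large $s$. ∎

## 7 Proof of Theorem 5

### 7.1 The Class

Let $t$ be a power of $\kappa$, fixed below. Call a tuple $(N,u,p,r)$ *valid* if $p$ is a $\kappa$-bit prime, $u,r\in\{0,\dots,N-1\}^t$, and
$$r_i^{\,p}\equiv u_i\pmod N\qquad\text{for all }i\le t.$$
Validity is checked by an efficiently constructible NAND circuit of size $t\cdot\mathrm{poly}(\kappa)$.

Encode a tuple by its own bits together with two bits for each gate. For a gate with inputs $a,b$, these are its output $c$ and the bit $z=a\oplus b$. They form the unique binary solution of
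$$a+b-z-2(1-c)=0.$$
The encoding has length $d\le t\kappa^{c_1}$ for a constant $c_1$. Taking $t=\kappa^{\lceil c_1/\gamma\rceil}$ gives $d^{1-\gamma}\le t$. We identify tuples with their encodings.

For a $\kappa$-bit string $y$, let $G_{N,u,y}$ be the set of valid tuples with the given $(N,u)$ and with $p\ne y$. The class $\mathcal G_d$ consists of these sets and the empty set.

*Two hidden units.* Being valid with the given $(N,u)$ is a system of integer affine equations $L_i(x)=0$, with $|L_i|\le3$ on $\{0,1\}^d$. The system is equivalent to the single equation $L(x):=\sum_i4^iL_i(x)=0$, since otherwise the first nonzero $L_i(x)$ would be divisible by $4$. The Hamming distance from $p$ to $y$ is affine in $x$ and lies in $[0,\kappa]$. Put
$$s(x)=(\kappa+1)L(x)+\operatorname{Ham}(p,y).$$
This is an integer, and
$$G_{N,u,y}=\{1\le s\le\kappa\}=\Big\{\tfrac12-(1-s)_+-(s-\kappa)_+>0\Big\}.$$

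*VC dimension.* Three shattered points would all be valid and share $(N,u)$. A set containing exactly one of them forces the other two to have the same $p$. No set then separates those two, a contradiction.

*Exact ERM.* Every trace on a sample is attained by the empty set or by some $G_{N,u,y}$ in which $(N,u)$ occurs in the sample and $y$ is either zero or a prime occurring in the sample. These quadratically many candidates can be enumerated. This proves properties 1 and 2.

### 7.2 The Hard Distribution

Draw $(N,p^*)$ as in Assumption 3. Draw $w$ uniformly from $(\mathbb Z_N^*)^t$, and put $u=w^{p^*}$ coordinatewise. Let $A=G_{N,u,p^*}$, and let $H$ be the set of valid tuples $(N,u,p^*,r)$. Below, "negligible" means $\kappa^{-\omega(1)}$, which is the same as $d^{-\omega(1)}$.

Since $p^*\mid\varphi(N)$, the $p^*$-th power map on $\mathbb Z_N^*$ has a kernel of size at least $p^*$. Thus
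$$|H|\ge2^{(\kappa-1)t}.$$

Each prime $p\nmid\varphi(N)$ contributes exactly one point to $A$. A prime $p\ne p^*$ dividing $\varphi(N)$ contributes only if $u_1$, or equivalently $w_1$, is a $p$-th power. This has probability at most $1/p$, and there are at most $\log_2N$ such primes. Outside a negligible event, therefore, $|A|\le2^\kappa$, and a sample from $Q$ consists of a uniform $\kappa$-bit prime $p\nmid\varphi(N)$ together with the unique $p$-th root of $u$.

### 7.3 Points of $H$ Are Accepted as Often as Normal Points

Consider a polynomial-time method that uses at most $n$ samples. Given a challenge $(N,\tilde p)$, draw independent uniform $\kappa$-bit primes $p_0,\dots,p_n$ and a uniform $v\in(\mathbb Z_N^*)^t$. Rejection sampling does this in polynomial time with negligible failure probability. Put
$$\Pi=\tilde p\,p_0p_1\cdots p_n,\qquad u=v^\Pi,\qquad x_i=(N,u,p_i,v^{\Pi/p_i}),\qquad\tilde x=(N,u,\tilde p,v^{\Pi/\tilde p}).$$
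Train the detector on $x_1,\dots,x_n$, and evaluate it at $x_0$ and at $\tilde x$. The whole experiment takes polynomial time.

If $\tilde p$ is an independent uniform prime, the experiment is symmetric in $\tilde p$ and $p_0$. The points $x_0$ and $\tilde x$ are then rejected with equal probability. By Assumption 3, the two rejection probabilities also differ negligibly when $\tilde p=p^*$.

Suppose now that $\tilde p=p^*$. Outside a negligible event, no $p_i$ divides $\varphi(N)$. Then $w=v^{p_0\cdots p_n}$ is uniform and independent of these primes, and $u=w^{p^*}$. Given $(N,p^*,u)$, the vector $w$ is a uniform $p^*$-th root of $u$. Up to negligible total variation, the points $x_0,\dots,x_n$ are therefore i.i.d. from $Q$, and $\tilde x$ is independently uniform on $H$. We conclude that
$$\mathbb E\,\frac{|H\setminus\widehat A|}{|H|}\le\mathbb E\,Q(\widehat A^{\,c})+d^{-\omega(1)}.\tag{11}$$

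If $\mu(\widehat A)\le2^{d^{1-\gamma}}\mu(A)$ and $|A|\le2^\kappa$, then $|\widehat A|\le2^{t+\kappa}$. This is a negligible fraction of $|H|$, so the ratio in (11) is $1-d^{-\omega(1)}$ on that event. Property 3 follows.

Finally, one normal sample reveals $(N,u)$, and one anomaly from $H$ reveals $p^*$. Together they determine $A$. ∎
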